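# A short proof of the two-level sampling theorem of compressed sensing

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short, self-contained proof of the two-level sampling theorem of Adcock, Hansen, Poon and Roman. The theorem concerns exact recovery by $l^1$ minimization of a fixed vector, sparse beyond an initial block of entries, from noiseless measurements with a unitary matrix. The leading rows, which are assumed to nearly capture the initial block, are all sampled. The other rows are sampled at random, in a number governed by their coherence. Our proof rests on one observation: by uniform convexity of $l^p$, each new random row shrinks the widths of the descent cone by a fixed factor on average. It needs no dual certificate, no golfing scheme and no probabilistic inequality other than Markov's. It recovers the original sampling bound with an explicit constant.**

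## I. Introduction

This paper gives an elementary proof of the main theorem of Adcock, Hansen, Poon & Roman [1, Theorem 4], restated as Theorem 1 below. That theorem shows how compressed sensing can succeed with a coherent matrix when the coherent rows are sampled fully and the rest at random.

Recovery can fail only if some nonzero vector in the descent cone of the $l^1$ norm is invisible to the measurements. We reveal the random rows one at a time and follow the part of the cone that is still invisible. The argument has two steps:

(i) Among the invisible vectors in the unit ball of $l^p$, where $p$ is slightly larger than $1$, take one that extends furthest in a given direction. It is nearly sparse, so a new random row sees it on average.

(ii) Any vector that remains invisible to the new row is then far from this extremal vector. Since the ball is uniformly convex, such a vector extends less far in the given direction.

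The expected extent therefore decays geometrically. On the other hand, a nonzero cone cannot have small extent in all coordinate directions of the support. Markov's inequality finishes the proof.

The original proof, given in the companion paper [2], constructs a dual certificate by the golfing scheme of Gross [3], which Candès & Plan [4] had adapted to sparse vectors. The most streamlined treatment known to us for structured supports and arbitrary signs is that of Boyer, Bigot & Weiss [5]. It also uses an inexact certificate, golfing, and tail bounds for norms of random submatrices. Adcock, Boyer & Brugiapaglia [6] obtain related guarantees under the additional assumption of random signs. More recently, Burstein, Iosevich & Krause [7], [8] proved uniform recovery results for flat and for bounded orthonormal systems by entropic descent. As here, a quantity adapted to the geometry of $l^1$ decreases by the square of the size of a measurement. Their proofs then encode the descent across many amplitude levels, count the encodings and symmetrize. None of these steps is needed below.

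Several of our ingredients are classical. The descent cone criterion is standard; see e.g. [9]. The modulus of convexity of $l^p$ is due to Hanner [10]; see also Ball, Carlen & Lieb [11]. Guédon, Mendelson, Pajor & Tomczak-Jaegermann [12] replaced $L^1$ by a uniformly convex $L^p$ in the study of random subsets of orthonormal systems, within a majorizing measure argument. Comparing optimizers before and after a sample is added is the idea of algorithmic stability [13], and contraction in expectation by one random row is familiar from the randomized Kaczmarz method [14]. Our contribution is to combine these ideas into a contraction estimate for the descent cone (Lemma 6), which we have not found in the literature. The proof does not rely on any cited result.

## II. Background

### A. Two-level sampling

We write $\|\cdot\|_p$ for the $l^p$ norm on $\mathbb{C}^N$ and $\|\cdot\|$ for the spectral norm. Logarithms are natural. The coordinate projection onto an index set $\Omega$ is $P_\Omega$. We set $P_K=P_{\{1,\dots,K\}}$ and write $P_K^\perp$ for the complementary projection.

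Throughout, $U=(u_{ij})\in\mathbb{C}^{N\times N}$ is an isometry, and $1\le M_1,N_1<N$. Let

$$
I=\{N_1+1,\dots,N\},\qquad \mu_{N_1}=\max_{i\in I,\ 1\le j\le N}|u_{ij}|^2>0 .
$$

A *two-level sampling scheme* is a set $\Omega=\{1,\dots,N_1\}\cup\Omega_2$, where $\Omega_2$ is a uniformly random subset of $I$ of cardinality $m\le N-N_1$. We exclude $N_1=N$, since then every row is sampled and recovery is trivial.

The signal is a fixed vector $x\in\mathbb{C}^N$ with at most $s_2$ nonzero entries of index greater than $M_1$. Its first $M_1$ entries are arbitrary, and we put $s=M_1+s_2$. In the terminology of [1], $x$ is $(\mathbf{s},\mathbf{M})$-sparse with $\mathbf{s}=(M_1,s_2)$ and $\mathbf{M}=(M_1,N)$. It is reconstructed by solving

$$
\min_{\eta\in\mathbb{C}^N}\|\eta\|_1\quad\text{subject to}\quad P_\Omega U\eta=P_\Omega Ux. \tag{1}
$$

We assume throughout that, for some $\gamma>0$,

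$$
\|P_{N_1}^\perp UP_{M_1}\|\le\frac{\gamma}{\sqrt{M_1}}. \tag{2}
$$

### B. The theorem to be proved

**Theorem 1** ([1, Theorem 4]). *In the setting above, suppose that (2) holds with $\gamma\in(0,2/5]$ and $\gamma\le s_2\sqrt{\mu_{N_1}}$. Let $\epsilon>0$ and*

$$
m\ge c\cdot(N-N_1)\cdot\big(\log(s\epsilon^{-1})+1\big)\cdot\mu_{N_1}\cdot s_2\cdot\log N, \tag{3}
$$

*where $c$ is a universal constant. Then, with probability exceeding $1-\epsilon$, $x$ is the unique minimizer of (1).*

We shall see that $c=355$ suffices.

## III. Three ingredients

### A. The descent cone

Let $S=\mathrm{supp}(x)$, so that $|S|\le s$, and let $\sigma_j=x_j/|x_j|$ for $j\in S$.

**Definition 2.** *For $T\subseteq I$, let $C_T$ be the set of $h\in\mathbb{C}^N$ such that $(Uh)_i=0$ for all $i\in\{1,\dots,N_1\}\cup T$ and*

$$
\sum_{j\in S}\mathrm{Re}(\overline{\sigma_j}h_j)+\sum_{j\notin S}|h_j|\le0. \tag{4}
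$$

Each $C_T$ is a closed convex cone, and $C_T$ decreases as $T$ grows.

**Lemma 3.** *If $C_{\Omega_2}=\{0\}$, then $x$ is the unique minimizer of (1). Moreover, for every $T\subseteq I$ and $h\in C_T$,*

$$
\|h\|_1\le2\|P_Sh\|_1\le2(\gamma+\sqrt{s_2})\|h\|_2. \tag{5}
$$

*Proof.* Let $x+h$ be feasible for (1), with $\|x+h\|_1\le\|x\|_1$. For $j\in S$ we have $|x_j+h_j|\ge|x_j|+\mathrm{Re}(\overline{\sigma_j}h_j)$. Summing gives (4), so $h\in C_{\Omega_2}$. This proves the first claim.

Now let $h\in C_T$. By (4), $\sum_{j\notin S}|h_j|\le\|P_Sh\|_1$, which is the first inequality in (5). Since $Uh=P_{N_1}^\perp Uh$, we have $P_{M_1}h=(P_{N_1}^\perp UP_{M_1})^*Uh$. Hence, by (2),

$$
\|P_{M_1}h\|_1\le\sqrt{M_1}\,\|P_{M_1}h\|_2\le\gamma\|h\|_2 .
$$

At most $s_2$ indices of $S$ exceed $M_1$, and they contribute at most $\sqrt{s_2}\|h\|_2$ to $\|P_Sh\|_1$. ∎

### B. Uniform convexity

The next inequality is classical [10], [11]. We include a proof, valid for complex scalars.

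**Lemma 4.** *Let $1<p\le2$, and let $g,h\in\mathbb{C}^N$ satisfy $\|g\|_p,\|h\|_p\le1$. Then*

$$
\Big\|\frac{g+h}{2}\Big\|_p\le1-\frac{p-1}{8}\|g-h\|_p^2 .
$$

*Proof.* Put $d=(g-h)/2$ and $z=z(t)=(g+h)/2+td$ for $t\in[-1,1]$. The function $F(t)=\|z(t)\|_p^p$ is continuously differentiable and is at most $1$. The sums below run over the indices $j$ with $d_j\ne0$. Except at finitely many $t$, all the corresponding $z_j$ are nonzero, and

$$
F''=\sum_j\Big(p|z_j|^{p-2}|d_j|^2-p(2-p)|z_j|^{p-4}\big(\mathrm{Re}\,\overline{z_j}d_j\big)^2\Big)\ge p(p-1)\sum_j|z_j|^{p-2}|d_j|^2 .
$$

By Hölder's inequality,

$$
\|d\|_p^p\le\Big(\sum_j|z_j|^{p-2}|d_j|^2\Big)^{p/2}F^{1-p/2}.
$$

As $F\le1$, it follows that $F''\ge2pa$, where $a=\frac{p-1}{2}\|d\|_p^2\in[0,\frac12]$. Thus $F(t)-pat^2$ is convex. Comparing its value at $0$ with its values at $\pm1$ gives $F(0)\le1-pa\le(1-a)^p$. Now take $p$th roots. ∎

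From here on we fix

$$
p=1+\frac{1}{2\log N}.
$$

Since $N\ge2$, we have $1<p\le2$. Also $N^{1-1/p}\le N^{p-1}=\sqrt{e}$, so that $\|v\|_p\le\|v\|_1\le\sqrt e\,\|v\|_p$ for all $v\in\mathbb{C}^N$. In particular,

$$
|(Uv)_i|^2\le\mu_{N_1}\|v\|_1^2\le e\,\mu_{N_1}\|v\|_p^2,\qquad i\in I. \tag{6}
$$

### C. Contraction of widths

**Definition 5.** *For $T\subseteq I$ and a real-linear functional $\ell:\mathbb{C}^N\to\mathbb{R}$, the width of $C_T$ in the direction $\ell$ is*

$$
w_\ell(T)=\max\{\ell(h):h\in C_T,\ \|h\|_p\le1\}.
$$

The maximum is attained, is nonnegative, and does not increase when $T$ grows. By scaling, $\ell(v)\le w_\ell(T)\|v\|_p$ for every $v\in C_T$. The following lemma is the heart of the proof.

**Lemma 6.** *Let $T$ be a proper subset of $I$, and let $i$ be uniformly distributed on $I\setminus T$. Then, for every $\ell$,*

$$
\mathbb{E}\,w_\ell(T\cup\{i\})\le e^{-\theta}w_\ell(T),\qquad
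\theta=\frac{1}{32e\,(N-N_1)\,\mu_{N_1}(\gamma+\sqrt{s_2})^2\log N}.
$$

*Proof.* Write $w=w_\ell$. We may assume that $w(T)>0$. Let $h$ attain $w(T)$; by scaling, $\|h\|_p=1$. Fix $i\in I\setminus T$, and let $g$ attain $w(T\cup\{i\})$. The midpoint of $g$ and $h$ lies in $C_T$, so Lemma 4 gives

$$
\frac{w(T\cup\{i\})+w(T)}{2}=\ell\Big(\frac{g+h}{2}\Big)\le w(T)\Big(1-\frac{p-1}{8}\|g-h\|_p^2\Big).
$$

Since $(Ug)_i=0$, applying (6) to $g-h$ yields $|(Uh)_i|^2\le e\mu_{N_1}\|g-h\|_p^2$. Therefore

$$
w(T\cup\{i\})\le w(T)\Big(1-\frac{p-1}{4e\mu_{N_1}}|(Uh)_i|^2\Big). \tag{7}
$$

The vector $h$ does not depend on $i$, and $Uh$ is supported in $I\setminus T$. Using that $U$ is an isometry, then (5) and $\|h\|_1\ge\|h\|_p=1$, we obtain

$$
\mathbb{E}|(Uh)_i|^2=\frac{\|h\|_2^2}{|I\setminus T|}\ge\frac{1}{4(N-N_1)(\gamma+\sqrt{s_2})^2}.
$$

Averaging (7) over $i$ gives $\mathbb{E}\,w(T\cup\{i\})\le(1-\theta)w(T)\le e^{-\theta}w(T)$. ∎

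## IV. Main results

We first prove a form of Theorem 1 with no upper bound on $\gamma$.

**Theorem 7.** *Let $U$, $x$ and $\Omega$ be as in Section II-A, and let (2) hold for some $\gamma>0$. Then the probability that $x$ is not the unique minimizer of (1) is at most $8se^{-\theta m}$, with $\theta$ as in Lemma 6. In particular, for $0<\epsilon\le1$, this probability is less than $\epsilon$ whenever*

$$
m\ge87\cdot(N-N_1)\cdot\mu_{N_1}\cdot(\gamma+\sqrt{s_2})^2\cdot\log N\cdot\log(8s\epsilon^{-1}). \tag{8}
$$

*Proof.* Let $\Lambda$ consist of the $4|S|$ functionals $h\mapsto\pm\mathrm{Re}\,h_j$ and $h\mapsto\pm\mathrm{Im}\,h_j$ with $j\in S$, and set

$$
W(T)=\sum_{\ell\in\Lambda}w_\ell(T).
$$

Each term is at most $1$, so $W(\emptyset)\le4s$. Generate $\Omega_2$ by drawing $m$ indices from $I$, one at a time and without replacement. Applying Lemma 6 conditionally at each draw gives

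$$
\mathbb{E}\,W(\Omega_2)\le4se^{-\theta m}.
$$

If recovery fails, then by Lemma 3 there is $h\in C_{\Omega_2}$ with $\|h\|_p=1$. By (5) and the nonnegativity of the widths,

$$
1\le\|h\|_1\le2\sum_{j\in S}\big(|\mathrm{Re}\,h_j|+|\mathrm{Im}\,h_j|\big)\le2W(\Omega_2).
$$

By Markov's inequality, this has probability at most $8se^{-\theta m}$. The last claim follows because $32e<87$. ∎

*Proof of Theorem 1.* There is nothing to prove if $\epsilon>1$, so let $\epsilon\le1$. The condition $0<\gamma\le s_2\sqrt{\mu_{N_1}}$ forces the integer $s_2$ to be at least $1$. Together with $\gamma\le2/5$, this gives $(\gamma+\sqrt{s_2})^2\le1.96\,s_2$. Also $\log(8s\epsilon^{-1})\le2.08\,(\log(s\epsilon^{-1})+1)$. Since $87\cdot1.96\cdot2.08<355$, condition (3) with $c=355$ implies (8). ∎

### A. Discussion

We close with four comments on the proof.

(i) Condition (2) is used only in (5), and the coherence only in (6). The two upper bounds on $\gamma$ in Theorem 1 serve only to compare $(\gamma+\sqrt{s_2})^2$ with $s_2$. By Theorem 7, the weaker assumption $0<\gamma\le\sqrt{s_2}$ already gives a bound of the form (3).

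(ii) Each logarithm in (3) has a single source. The factor $\log N$ is the cost of replacing $l^1$ by a uniformly convex norm. The factor $\log(s\epsilon^{-1})+1$ counts the halvings needed to bring $\mathbb{E}\,W$ from $4s$ down to $\epsilon/2$.

(iii) A proof by dual certificate must control the certificate both on and off the support, and must separately show that the sampled matrix is injective on the support. Here the one statement $C_{\Omega_2}=\{0\}$ replaces all three tasks. Lemma 6 also applies directly to sampling without replacement, so no passage to a Bernoulli or i.i.d. model is required.

(iv) Like Theorem 1, Theorem 7 concerns a fixed signal, two levels and exact measurements. We do not address the extensions to more levels, noise and approximate sparsity in [2], or uniform recovery as in [7], [8].
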